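# The Breakdown Rate by Equivalent Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The breakdown rate (BR) compares the maximum bias of a regression estimate, near its breakdown point, with that of the S-estimate based on a jump function. Mazzi (1991) computed the BR of S-estimates at the Gaussian model, for tuning constants $0<b\le 1/2$ and losses satisfying certain smoothness conditions.

We give a short proof of this theorem which needs no differentiability of the loss. At each scale the loss is replaced by the jump function with the same expectation. The BR is then the ratio of two limiting positions of the jump. One follows from a Gaussian tail inequality, and the other from continuity or monotone convergence. The same argument gives Mazzi's limits for the bias expressions associated with τ- and MM-estimates.

## 1 Introduction

Two estimates may break down at the same fraction of contamination and still have very different biases just below it. To separate them, Mazzi (1991) introduced the *breakdown rate*, the limiting ratio between a maximum bias curve and a baseline curve. The central result of that thesis, its Theorem 2, evaluates this limit at the Gaussian model for the S-estimates of Rousseeuw and Yohai (1984). Its Theorems 3 and 4 carry the calculation over to the τ-estimates of Yohai and Zamar (1988) and the MM-estimates of Yohai (1987).

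The original proof starts from the maximum bias formula of Martin, Yohai and Zamar (1989) and splits the rate into two limits of ratios of inverse functions. These limits contain the difficulty. They are found through three applications of L'Hôpital's rule, Taylor expansions under the integral sign, and an auxiliary limit in two variables.

We use the same formula and the same splitting. The simplification is to read the ratio of inverse functions, up to a constant, as the position of a jump. This position can be bounded directly, and nothing has to be differentiated. The whole argument is Lemma 1 and the few lines that prove Theorem 1.

Comparing a loss with the jump function of equal expectation is an idea of Martin and Zamar (1989). They match expectations at the central model, whereas we match them at every scale. The resulting position is a generalized mean in the sense of Hardy, Littlewood and Pólya (1934, Chapter III), and its limit at small scales is found by the usual reasoning of Laplace's method.

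The growth of bias curves near breakdown was also studied by Berrendero, Mazzi, Romo and Zamar (1998). We have not had access to the text of that article, so our comparisons of proofs refer to the thesis.

## 2 S-Estimates and Their Maximum Bias

### 2.1 The Model and the Losses

Let $H_0=\mathcal N(0,I)$ be the central distribution of the response and the regressors $(y,\boldsymbol x)$, so that the true coefficient vector is zero. The maximum bias of a regression functional $T$ is

$$B_T(\epsilon)=\sup_{H^*}\|T((1-\epsilon)H_0+\epsilon H^*)\|,$$

where $H^*$ ranges over all distributions. For $Z\sim\mathcal N(0,1)$, with density $\varphi$ and distribution function $\Phi$, write

$$Q(x)=P(|Z|>x),\qquad q(p)=Q^{-1}(p)=\Phi^{-1}(1-p/2),\quad 0<p<1.$$

Integrating $\varphi(z+d)\le e^{-d^2/2}\varphi(z)$ over $z>x$ gives

$$Q(x+d)\le e^{-d^2/2}Q(x),\qquad x,d\ge0. \tag{2.1}$$

**Definition:** A *loss* is an even function $\chi$, nondecreasing on $[0,\infty)$ and with finitely many discontinuities, such that $\chi(0)=\chi(0+)=0$ and $\chi(\infty)=1$. To a loss we attach

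$$g(t)=E\chi(tZ),\qquad c=\inf\{y>0:\chi(y)>0\},\qquad m=\int_0^\infty[1-\chi(y)]\,dy.$$

Thus $0\le c<\infty$ and $0<m\le\infty$. By dominated convergence, $g$ is continuous on $(0,\infty)$, with $g(0+)=0$ and $g(\infty)=1$. It is also strictly increasing. Indeed, $g(rt)=g(t)$ with $r>1$ would force $\chi(ry)=\chi(y)$ almost everywhere. Then $\chi(r^ny)$ would be constant in $n\in\mathbb Z$ for some $y>0$, contradicting $\chi(0+)\ne\chi(\infty)$.

### 2.2 The Maximum Bias Formula

The S-estimate $S$ based on $\chi$ minimizes over $\theta$ the scale $s$ determined by $E_H\chi((y-\theta'\boldsymbol x)/s)=b$, where $b=E\chi(Z)$. Throughout, $0<\epsilon<b\le1/2$ and

$$\alpha=\frac{b-\epsilon}{1-\epsilon},\qquad \beta=\frac b{1-\epsilon},\qquad \beta^*=\frac b{1-b}.$$

As $\epsilon\uparrow b$ we have $\alpha\downarrow0$ and $\beta\uparrow\beta^*$. Note that $\beta^*=1$ exactly when $b=1/2$.

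We quote one result, which is also the starting point of the thesis. Martin, Yohai and Zamar (1989) proved that, under the assumptions above,

$$1+B_S^2(\epsilon)=\left[\frac{g^{-1}(\beta)}{g^{-1}(\alpha)}\right]^2. \tag{2.2}$$

See also Berrendero, Mendes and Tyler (2007, equation (4.19)).

## 3 The Breakdown Rate

### 3.1 The Baseline and the Equivalent Jump

The baseline $S_b$ is the S-estimate based on the jump function $\mathbf 1\{|y|>a\}$ with $a=q(b)$. For this loss $g^{-1}(p)=a/q(p)$, so

$$1+B_{S_b}^2(\epsilon)=\left[\frac{q(\alpha)}{q(\beta)}\right]^2. \tag{3.1}$$

This tends to infinity as $\epsilon\uparrow b$. The breakdown rate can therefore be written in either of the forms

$$BR^2(T)=\lim_{\epsilon\uparrow b}\frac{B_T^2(\epsilon)}{B_{S_b}^2(\epsilon)}=\lim_{\epsilon\uparrow b}\frac{1+B_T^2(\epsilon)}{1+B_{S_b}^2(\epsilon)}. \tag{3.2}$$

**Definition:** The *equivalent jump* of a loss $\chi$ at level $p\in(0,1)$ is

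$$k(p)=q(p)\,g^{-1}(p).$$

The function $k$ is positive and continuous. With $t=g^{-1}(p)$ and $k=k(p)$, the definition says that

$$Q(k/t)=g(t). \tag{3.3}$$

In words, at scale $t$ a jump placed at $k$ has the same expectation as $\chi$.

**Lemma 1:** *For every loss, $k(p)\to c$ as $p\downarrow0$, and $k(p)\to m$ as $p\uparrow1$.*

**Proof:** Let $p\downarrow0$, so that $t\to0$. Fix $c<x<y$. Since $\chi(x)>0$, for all small $t$ we have

$$Q(y/t)\ \le\ \chi(x)\,Q(x/t)\ \le\ g(t)\ \le\ Q(c/t). \tag{3.4}$$

The first inequality follows from (2.1). The other two hold because $\chi(x)\mathbf 1\{|z|>x\}\le\chi(z)\le\mathbf 1\{|z|\ge c\}$. As $Q$ is strictly decreasing, (3.3) gives $c\le k\le y$. Since $y>c$ is arbitrary, $k\to c$.

Now let $p\uparrow1$, so that $t\to\infty$ and $k/t=q(p)\to0$. Subtract both sides of (3.3) from one and multiply by $t\sqrt{\pi/2}$:

$$\int_0^k e^{-y^2/(2t^2)}\,dy=\int_0^\infty[1-\chi(y)]\,e^{-y^2/(2t^2)}\,dy.$$

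The right side tends to $m$ by monotone convergence. The left side lies between $ke^{-q(p)^2/2}$ and $k$. Hence $k\to m$. □

### 3.2 The Rate for S-Estimates

**Theorem 1:** *Let $\chi$ be a loss with $0<b=E\chi(Z)\le1/2$, and let $S$ be the S-estimate based on $\chi$. At the Gaussian model,*

- *if $c=0$, then $BR(S)=\infty$;*

- *if $c>0$ and $b<1/2$, then*
$$BR^2(S)=\left[\frac1c\,\Phi^{-1}\!\left(1-\frac b{2(1-b)}\right)g^{-1}\!\left(\frac b{1-b}\right)\right]^2;$$

- *if $c>0$ and $b=1/2$, then*
$$BR^2(S)=\left[\frac1c\int_0^\infty[1-\chi(y)]\,dy\right]^2,$$
*whether or not the integral is finite.*

**Proof:** Dividing (2.2) by (3.1),

$$\frac{1+B_S^2(\epsilon)}{1+B_{S_b}^2(\epsilon)}=\left[\frac{k(\beta)}{k(\alpha)}\right]^2.$$

By Lemma 1, $k(\alpha)\to c$. If $b<1/2$, then $k(\beta)\to q(\beta^*)g^{-1}(\beta^*)>0$ by continuity. If $b=1/2$, then $k(\beta)\to m>0$ by Lemma 1. All three cases follow. □

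**Remark:** Theorem 1 contains Theorem 2 of Mazzi (1991). There the loss is continuous, continuously differentiable off a finite set, zero on $[-c,c]$, and strictly increasing and twice continuously differentiable on some interval $(c,d)$. That constant $c$ is therefore ours. For such a loss $1-\chi(y)=\int_y^\infty\chi'(z)\,dz$, and Tonelli's theorem gives

$$m=\int_c^\infty z\,\chi'(z)\,dz, \tag{3.5}$$

which is the integral appearing in the thesis.

EXAMPLE: Let $0<C<A$, with the constants chosen in each case so that $b=1/2$. Suppose that $\chi$ rises from zero to one on $[C,A]$ as $(y^2-C^2)/(A^2-C^2)$. Then

$$BR(S)=\frac mc=\frac{2(A^3-C^3)}{3C(A^2-C^2)},$$

in agreement with Example 3 of the thesis. If instead $\chi$ rises by two steps of height $1/2$, at $C$ and at $A$, then $BR(S)=(A+C)/(2C)$. The original theorem does not cover this second loss.

### 3.3 The Limit for τ-Estimates

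Consider two losses $\chi_1,\chi_2$ with $0<b=E\chi_1(Z)\le1/2$. Let $g_i,c_i,m_i,k_i$ correspond to $\chi_i$, and let $S$ be the S-estimate based on $\chi_1$. Put

$$u=g_1^{-1}(\alpha),\qquad \gamma=g_2(u)+\frac\epsilon{1-\epsilon},$$

so that $u\to0$ and $\gamma\to\beta^*$ as $\epsilon\uparrow b$. For τ- and MM-estimates, Mazzi (1991, equations (3.16) and (3.19)) works with the curves

$$1+\tilde B_\tau^2(\epsilon)=\frac{\gamma\,[1+B_S^2(\epsilon)]}{g_2(g_1^{-1}(\beta))},\qquad\quad 1+\tilde B_M^2(\epsilon)=\left[\frac{g_2^{-1}(\gamma)}{g_1^{-1}(\alpha)}\right]^2, \tag{3.6}$$

the second under the condition $\chi_2\le\chi_1$.

The thesis identifies these curves with maximum biases through a principle that it states as a conjecture. What the proofs of its Theorems 3 and 4 compute is the limit (3.2) for the curves (3.6). We compute the same limit, and denote it by $\widetilde{BR}$.

The identification is a separate question, which plays no part in Theorem 1 and which we do not address. Berrendero and Zamar (2001) treat the maximum bias of τ-estimates. Berrendero, Mendes and Tyler (2007) show that, under an additional condition, $\tilde B_M$ is a lower bound for that of the MM-estimate, and they give cases of equality.

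**Theorem 2:** *For the curve $\tilde B_\tau$ in (3.6), with $BR(S)$ given by Theorem 1,*

- *if $b<1/2$, then $\displaystyle\widetilde{BR}^2(\tau)=\frac{\beta^*}{g_2(g_1^{-1}(\beta^*))}\,BR^2(S)$;*

- *if $b=1/2$, then $\widetilde{BR}(\tau)=BR(S)$.*

*In particular, $\widetilde{BR}(\tau)=\infty$ when $c_1=0$.*

**Proof:** The factor $\gamma/g_2(g_1^{-1}(\beta))$ in (3.6) tends to the stated positive constant if $b<1/2$. It tends to $1/g_2(\infty)=1$ if $b=1/2$. □

### 3.4 The Limit for MM-Estimates

Assume that $\chi_2\le\chi_1$, and put $\rho(t)=g_2(t)/g_1(t)\in(0,1]$.

**Theorem 3:** *For the curve $\tilde B_M$ in (3.6),*

- *if $c_1=0$, then $\widetilde{BR}(M)=\infty$;*

- *if $c_1>0$ and $b<1/2$, then $\widetilde{BR}(M)=q(\beta^*)\,g_2^{-1}(\beta^*)/c_1$;*

- *if $c_1>0$, $b=1/2$ and $\lambda=\lim_{t\downarrow0}\rho(t)$ exists, then*
$$\widetilde{BR}(M)=\frac{m_2}{c_1(2-\lambda)}.$$

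**Proof:** Since $\epsilon/(1-\epsilon)=\beta-\alpha$, we have $\gamma=\beta-\alpha[1-\rho(u)]\in(0,1)$. By (3.6) and (3.1),

$$\frac{1+\tilde B_M^2(\epsilon)}{1+B_{S_b}^2(\epsilon)}=\left[\frac{k_2(\gamma)}{k_1(\alpha)}\cdot\frac{q(\beta)}{q(\gamma)}\right]^2,$$

and $k_1(\alpha)\to c_1$ by Lemma 1.

If $b<1/2$, then $k_2(\gamma)\to k_2(\beta^*)>0$ and $q(\beta)/q(\gamma)\to1$. This proves the assertions for such $b$.

If $b=1/2$, then $k_2(\gamma)\to m_2>0$ by Lemma 1. Moreover $1-\beta=\alpha$ and $1-\gamma=\alpha[2-\rho(u)]$. Since $q(p)\sim\sqrt{\pi/2}\,(1-p)$ as $p\uparrow1$,

$$\frac{q(\beta)}{q(\gamma)}=\frac{1+o(1)}{2-\rho(u)}.$$

This stays away from zero, which settles the case $c_1=0$. It tends to $1/(2-\lambda)$ when $\lambda$ exists, which settles the last case. □

**Remark:** In the last case the thesis assumes that $g_2'(t)/g_1'(t)$ has a limit as $t\downarrow0$. Since $g_i(0+)=0$, L'Hôpital's rule shows that $\rho$ then has the same limit. In view of (3.5), Theorems 2 and 3 therefore contain the limits computed in Theorems 3 and 4 of the thesis.

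The thesis evaluates $\lambda$ when both losses have a corner at $c_1$. The tail bound used in Lemma 1 gives a more general rule.

**Proposition 1:** *If $\chi_2\le\chi_1$ and $\chi_2(y)/\chi_1(y)\to\lambda$ as $y\downarrow c_1$, then $\rho(t)\to\lambda$ as $t\downarrow0$.*

**Proof:** Given $\eta>0$, choose $y>c_1$ such that $|\chi_2-\lambda\chi_1|\le\eta\chi_1$ on $(c_1,y]$, and fix $x\in(c_1,y)$. Both losses vanish on $[0,c_1)$, and $|\chi_2-\lambda\chi_1|\le1$ everywhere. Using $g_1(t)\ge\chi_1(x)Q(x/t)$ and (2.1),

$$|\rho(t)-\lambda|\le\eta+\frac{Q(y/t)}{g_1(t)}\le\eta+\frac{e^{-(y-x)^2/(2t^2)}}{\chi_1(x)}.$$

Let $t\downarrow0$ and then $\eta\downarrow0$. □

### 3.5 Conclusions

- At the Gaussian model and for $b\le1/2$, the breakdown rate of an S-estimate is the limiting ratio of two positions of its equivalent jump. The smoothness and integrability conditions of the original theorem can be dropped.

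- For $b=1/2$ the rate is $m/c$: the area between the loss and its supremum on $[0,\infty)$, divided by the point at which the loss leaves zero.

- The limits for the τ- and MM-curves (3.6) follow from the same lemma.
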